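# How Advance Sales Can Raise Profits under High Demand: What to Disclose, When to Sell, and What a Constant Price Must Lose

Claude

*Autonomous unpublished manuscript*

## Abstract

(1) Problem definition: A firm sells $N$ units at a constant price over $T$ periods. Consumers are identical, potential demand is unbounded, arrivals are Poisson, and coming to the store is costly. Glazer, Hassin and Nowik (2023) found that advance sales do not raise profits when the remaining stock is hidden. How much better can the firm do if it commits to public announcements about its stock?

(2) Academic/Practical relevance: Online sellers can easily display what is left. We bound what any public display can achieve.

(3) Methodology: We study the loss, defined as the shortfall of profit from that of a firm facing no uncertainty. Letting $N$ grow with the value of the good fixed, we prove lower bounds on the loss for all public disclosure policies. Announcing the exact stock attains them asymptotically.

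(4) Results: Suppose first that buying early carries no penalty. One period loses order $\sqrt N$. For fixed $T\ge2$ the least loss has order $N^{1/2^T}(\ln N)^{1-1/2^T}$. This rapid improvement ends after about $\log_2\ln N$ periods, at order $\ln N$. With $N^\alpha$ periods and $1/\alpha$ not an integer, the least loss converges to the net value of exactly $\lfloor1/\alpha\rfloor$ units. For $T=N^{o(1)}$ we determine the least loss, with its leading constant, under every nonincreasing schedule of penalties.

(5) Managerial implications: With two periods and a large announced stock, advance sales pay if the penalty is below an explicit threshold of order $1/\sqrt N$. A sold-out sign alone does not reduce the leading term of the loss when $T=o(\sqrt N)$. Without penalties, preannounced markdowns achieve a bounded loss in $O(\ln\ln N)$ periods, whereas a constant price needs a power of $N$.

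## 1 Introduction

Picture a seller whose website reports each morning how many units remain. A consumer who fears a wasted trip reads the number before deciding whether to come. If few people bought yesterday, many come today, and if many bought, few come. Early sales thus let later demand correct the random errors of earlier demand.

Glazer, Hassin and Nowik (2023), henceforth GHN, exclude this effect by assuming that consumers do not learn the remaining stock. They conclude that a firm with a constant price should sell only in the last period. They also find that profit from $N$ units is asymptotic to $(v-1)N$, where $v$ is the value of the good in units of the arrival cost. We ask how close to $(v-1)N$ the firm can come when it has $T$ periods and may announce anything it likes.

Table 1 gives the answer when buying early carries no penalty. Each entry is a lower bound for all constant prices and all public disclosure policies. Each is attained by announcing the exact stock.

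| Number of periods $T$ | Least loss as $N\to\infty$ |
|---|---|
| $1$ | $\sim v\varphi(z)\sqrt N$ |
| fixed $T\ge2$ | $\sim(v-1)c_TN^{1/2^T}(\ln N)^{1-1/2^T}$ |
| $\log_2\ln N+O(1)$ | $\Theta(\ln N)$ |
| $\log_2\ln N+\tau$, with $\tau\to\infty$ and $\tau=N^{o(1)}$ | $\sim(v-1)\ln N/\ln\tau$ |
| $N^\alpha$, with $1/\alpha$ not an integer | $\to(v-1)\lfloor1/\alpha\rfloor$ |

*Table 1: Unbounded demand, zero penalties, and fixed $v>1$. The constants are defined in Sections 4 and 6.*

Two periods already reduce the loss from order $\sqrt N$ to about $N^{1/4}$. The last $\ln N$ units, however, are very hard to sell. To lose little on the bulk of its stock, the firm must charge a price that leaves buyers almost no surplus. At that price even a risk of shortage of about $1/N$ keeps consumers at home. When few units remain, the risk is that small only if almost nobody comes. The firm might try to hide a low stock by pooling it with a high one, but our lower bounds show that this does not help asymptotically.

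Theorem 3 allows penalties for early purchase, and so also identifies when GHN's advice survives disclosure. For large $N$ all these effects are small relative to total profit. For a single unit, disclosure can multiply profit by a factor approaching $T$.

## 2 Literature

GHN is the closest work. It proves that advance sales do not pay for one unit and two periods, and supports the same conclusion numerically for several units. We keep its high-demand model, adding periods and announcements.

Su and Zhang (2009) study commitment to a stocking quantity when stockouts are costly to consumers. Allon and Bassamboo (2011) show that a single retailer's unverifiable statements about availability carry no information to homogeneous customers. We therefore assume commitment, as in Kamenica and Gentzkow (2011). Drakopoulos, Jain and Randhawa (2021) design availability signals that persuade customers to buy early. In our model signals instead regulate entry. Entry leaves the whole surplus to the seller, as it does in the auction model of Levin and Smith (1994).

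The mathematics for a fixed number of periods has a close precedent. Bartroff (2006) considers a statistician who samples a Brownian motion in stages until it crosses a boundary. The remaining distance follows iterates of $\sqrt{x\ln x}$. His analysis contains an iterated use of Jensen's inequality, stage-by-stage lower bounds, and product constants of the same kind as our $c_T$. We use these ideas. Lenzen, Parter and Yogev (2019) obtain a similar doubly exponential decline in parallel load balancing, and Proposition 8 uses their schedule with exponent $2/3$.

Bartroff's statistician observes the state, chooses each stage freely, and uses a bounded expected number of stages. Here the stages are set by consumers whose beliefs the firm can shape. One price governs all stages, and their number may grow. The constant price produces the last three rows of Table 1, which to our knowledge have no counterpart in this literature.

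## 3 Assumptions

1. A monopolist has $N$ units to sell in periods $1,\dots,T$. All unsold units are on offer in every period. The stock after period $t$ is $n_t$, with $n_0=N$.

2. Consumers are identical and each wants one unit. Coming to the store costs $1$.

3. A unit bought in period $t$ is worth $v-k_t$, where $v>1$ and $k_1\ge\dots\ge k_T=0$.

4. The price $p$ is the same in all periods. Higher prices than $v-1$ sell nothing, so we take $0\le p\le v-1$ and call $\varepsilon=v-1-p$ the *discount*.

5. Before each period the firm sends a public message. A *disclosure policy* is a rule, possibly random, that chooses the message as a function of past arrivals and messages. The firm commits to the rule and consumers know it. We write $H_t$ for the messages sent up to the start of period $t$.

6. Given the entire past, the number $X_t$ of arrivals in period $t$ is Poisson with a rate $\lambda_t$ that depends only on $H_t$. Shortages are resolved by lottery, and $n_t=(n_{t-1}-X_t)^+$.

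7. Potential demand is unbounded. In equilibrium the expected utility of arriving, given $H_t$, is at most zero, and it equals zero whenever $\lambda_t>0$.

By Assumption 7, waiting has no option value. Consumers who have already visited play no further part, since they either bought or found the good sold out.

Under *full disclosure* the message is $n_{t-1}$. The high-demand model of GHN is the case of two periods and uninformative messages.

## 4 Equilibrium behavior

Let $Y_\lambda$ denote a Poisson variable with mean $\lambda$. When $n$ units remain and the arrival rate is $\lambda$, an arriving consumer leaves empty-handed with probability $f_n(\lambda)$, where

$$f_n(\lambda)=E\frac{(Y_\lambda+1-n)^+}{Y_\lambda+1},\qquad \lambda f_n(\lambda)=E(Y_\lambda-n)^+=\int_0^\lambda\Pr(Y_x\ge n)\,dx. \tag{1}$$

This risk is nonincreasing in $n$, and $f_0\equiv1$. For $n\ge1$ it increases continuously and strictly from $0$ toward $1$ as $\lambda$ grows.

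The utility of arriving in period $t$ is

$$-1+(1+\varepsilon-k_t)\big(1-E[f_{n_{t-1}}(\lambda_t)\mid H_t]\big).$$

Assumption 7 therefore determines the rates uniquely, one period after another. If $k_t\ge\varepsilon$, nobody arrives in period $t$. Otherwise

$$E[f_{n_{t-1}}(\lambda_t)\mid H_t]=\delta_t\equiv\frac{\varepsilon-k_t}{1+\varepsilon-k_t}\le\varepsilon\qquad\text{whenever }\lambda_t>0. \tag{2}$$

Let $s_t$ be expected sales in period $t$, and $F_t$ the expected number of consumers turned away then. By (1) and (2),

$$F_t=(\varepsilon-k_t)s_t,\qquad \sum_tE\lambda_t=\sum_t(1+\varepsilon-k_t)s_t\le vN. \tag{3}$$

Expected profit is $\pi=p(N-En_T)$. The *loss* $D=(v-1)N-\pi$ satisfies

$$D=\varepsilon N+p\,En_T=(v-1)En_T+\sum_tF_t+\sum_tk_ts_t. \tag{4}$$

The three terms on the right are the costs of unsold units, wasted trips, and early purchases. Let $D^*$ be the infimum of $D$ over prices and disclosure policies. Let $D^{\rm full}$ be its infimum over prices under full disclosure.

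With one period, choosing the price amounts to choosing the arrival rate. The least loss is then

$$D_1=\min_{\lambda\ge0}\big\{(v-1)E(N-Y_\lambda)^++E(Y_\lambda-N)^+\big\}. \tag{5}$$

The minimizer satisfies $\Pr(Y_\lambda<N)=1/v$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\Phi(z)=1/v$. The central limit theorem gives $(N-\lambda)/\sqrt N\to z$, and hence the familiar newsvendor estimate $D_1\sim v\varphi(z)\sqrt N$.

## 5 Single unit for sale

For $N=1$ the best one-period price has discount $\varepsilon_0=\frac{\ln v}{1-1/v}-1$. It induces the rate $\ln v$ and earns $v-1-\ln v$. GHN show that, with hidden stock and $k_1>0$, adding an advance period strictly reduces the maximum profit exactly when $k_1<\varepsilon_0$. Disclosure reverses the comparison throughout this range.

**Proposition 1.**

*(a) If $N=1$, $T=2$ and $k_1<\varepsilon_0$, the maximum profit under full disclosure strictly exceeds $v-1-\ln v$.*

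*(b) For every $N$, schedule of penalties, and disclosure policy, profit is at most $T$ times the best one-period profit. With $N=1$, zero penalties and full disclosure, the ratio of maximum profits tends to $T$ as $v\downarrow1$.*

*Proof.* (a) Keep the discount $\varepsilon_0$. Then $\lambda_1>0$, and the rate in period 2 is still $\ln v$ if the unit remains. The probability of a sale rises from $1-1/v$ to $1-e^{-\lambda_1}/v$.

(b) Let $\bar\lambda$ be the one-period rate at the given price. If $\lambda_t>0$, then (2) gives $f_N(\lambda_t)\le\delta_t\le\delta_T=f_N(\bar\lambda)$. So no period has larger expected sales than a single period would. In the special case, the discount $\varepsilon_0$ yields the ratio $(1-v^{-T})/(1-v^{-1})$, which tends to $T$. ∎

For example, let $v=10$ and $k_1=1$. One period earns $6.70$, and two periods with hidden stock earn $6.37$ at best. Under disclosure the price $7.5$ induces the rates $0.874$ and $2.232$, and earns $7.16$.

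## 6 Multiple units for sale

From now on $v$ is fixed, $N\to\infty$, and $L=\ln N$. The horizon, penalties, price and policy may all depend on $N$. Omitted proofs are in the Appendix.

### 6.1 Profit maximization

For real $0<\lambda\le n$, let $I(n,\lambda)=n\ln(n/\lambda)-n+\lambda$. The risk $f_n(\lambda)$ is roughly $e^{-I(n,\lambda)}/\sqrt n$. For $\ell>0$, let $\Lambda(n,\ell)\in(0,n)$ solve $I(n,\Lambda)=\ell$. In terms of the principal branch of the Lambert function,

$$\Lambda(n,\ell)=-nW\big[-e^{-1-\ell/n}\big].$$

Put $G(n,\ell)=n-\Lambda(n,\ell)$ and $G(0,\ell)=0$. Thus $G$ is the safety margin that holds the risk near $e^{-\ell}/\sqrt n$.

**Definition 2.** *For $j\ge2$, let $r_j=m_j$, where $m_0=N$ and*

$$m_t=G(m_{t-1},\ell_t),\qquad \ell_t=(1-2^{-j}-2^{-t})L,\qquad t=1,\dots,j.$$

*Let $d_1=v\varphi(z)\sqrt N$, and let $d_j=(v-1)r_j$ for $j\ge2$.*

The sequences $m_t$ and $\ell_t$ depend on $j$, and always $L/4\le\ell_t\le L$. The number $r_j$ approximates the stock left after $j$ periods of sales at the best price.

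**Theorem 3.** *Suppose that $\ln T=o(\ln N)$. For any penalties $k_1\ge\dots\ge k_T=0$,*

$$D^*\sim D^{\rm full}\sim\min_{1\le j\le T}\{Nk_{T+1-j}+d_j\}.$$

*If the minimum is attained at $j\ge2$, full disclosure with the discount $k_{T+1-j}+r_j/(NL)$ achieves it asymptotically. If all penalties are zero, then $D^*\sim d_T$.*

The firm's problem thus reduces to choosing how many periods $j$ to use. Almost all units are sold in the first of these, so its penalty is paid on the whole stock. The next result evaluates the other term.

**Proposition 4.** *Let $j=j(N)\ge2$ with $\ln j=o(L)$, and let $\tau=j-\log_2L$.*

*(a) If $\tau\to-\infty$, in particular if $j$ is fixed, then*

$$r_j\sim c_jN^{2^{-j}}L^{1-2^{-j}},\qquad c_j=\prod_{t=1}^j\big[2(1-2^{-j}-2^{-t})\big]^{2^{t-j-1}}.$$

*(b) If $\tau$ is bounded, then $r_j=\Theta(L)$.*

*(c) If $\tau\to\infty$, then $r_j\sim L/\ln\tau$.*

### 6.2 The effect of the penalty for buying early

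**Corollary 5.**

*(a) For $T=2$ and $k_1=k$,*

$$D^*\sim\min\big\{v\varphi(z)\sqrt N,\ \ Nk+2^{-1/4}(v-1)N^{1/4}L^{3/4}\big\}.$$

*If $\limsup k\sqrt N<v\varphi(z)$, advance sales with full disclosure raise profit for large $N$. If $\liminf k\sqrt N>v\varphi(z)$, then for large $N$ every price and policy that attract early buyers earn less than the best one-period price.*

*(b) Fix $j\ge2$ and $\theta$ with $1-2^{1-j}<\theta<1-2^{-j}$. Let $k_t=(T-t)N^{-\theta}$, where $j\le T=N^{o(1)}$. Then $D^*\sim(j-1)N^{1-\theta}$, and selling in the last $j$ periods achieves this asymptotically.*

*Proof.* (a) The formula is Theorem 3 with $c_2=2^{-1/4}$, and it implies the first claim. Early buyers require $\varepsilon>k$, so (4) gives $D>kN$. This proves the second claim.

(b) In Theorem 3, term $j$ is asymptotic to $(j-1)N^{1-\theta}$, because $2^{-j}<1-\theta$. The terms with smaller index are of larger order, because $1-\theta<2^{1-j}$. The terms with larger index are at least $jN^{1-\theta}$. ∎

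In particular, for a fixed positive penalty and a large enough stock, GHN's advice holds under every public disclosure policy.

### 6.3 Very long selling seasons

When $T$ is a power of $N$, the least loss can be counted in whole units.

**Theorem 6.**

*(a) Fix an integer $h\ge1$ and $0<\alpha<1/h$. If $T\le N^\alpha$, then $\liminf D^*\ge(v-1)h$, whatever the penalties.*

*(b) Fix $\alpha>0$ with $1/\alpha$ not an integer. If $T=N^{\alpha+o(1)}$ and $k_1=o(1/N)$, then*

$$\lim D^*=\lim D^{\rm full}=(v-1)\lfloor1/\alpha\rfloor.$$

The reason is that with $h$ units left and a small rate $\lambda$, the risk has order $\lambda^h$. Consumers who tolerate a risk of order $1/N$ therefore arrive at a rate of order $N^{-1/h}$. Selling one more unit then takes about $N^{1/h}$ periods.

### 6.4 The effect of a coarser message or a flexible price

With one unit, a sold-out sign is full disclosure. With many units it is a poor substitute.

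**Proposition 7.** *Suppose the firm announces only whether the good is sold out, and $T=o(\sqrt N)$. Then $D\ge(1-o(1))D_1$ for all prices and penalties.*

Finally, the barrier in Theorem 6 comes from the constant price. If period $t$ has its own preannounced discount $\varepsilon_t$, then (2) holds with $\varepsilon_t$ in place of $\varepsilon$.

**Proposition 8.** *With zero penalties and full disclosure, for large $N$ some preannounced decreasing sequence of at most $3\ln\ln N$ prices, one per period, has a loss bounded by a constant depending only on $v$.*

## 7 Conclusion

Under high demand, whether advance sales pay depends on what consumers know. With an announced stock and a small penalty, each of the first few added periods replaces the loss by roughly its square root. This improvement stalls at a logarithmic level, and no public disclosure policy removes the barrier. Markdowns do remove it.

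We have shown that full disclosure is asymptotically optimal in the ranges of Theorems 3 and 6(b). We do not claim that it is exactly optimal for each $N$. Private messages, finite potential demand, heterogeneous consumers, and the exact limit when $1/\alpha$ is an integer lie outside our results.

## 8 Appendix

Throughout, $N$ is sufficiently large and $o(1)$ terms are uniform in $t$. When a proof separates cases that depend on $N$, it suffices to argue along a subsequence on which one case always holds.

### 8.1 Two lemmas

**Lemma 9.** *The function $G$ is concave, nondecreasing in each argument, and homogeneous of degree one. For $n,\ell>0$,*

$$\sqrt{2n\ell}-\ell\le G(n,\ell)\le\sqrt{2n\ell},\qquad ne^{-1-\ell/n}\le\Lambda(n,\ell)\le ne^{-\ell/n}.$$

*Proof.* For $y>0$ we have $yn-\Lambda(e^y-1)\le I(n,\Lambda)=\ell$, with equality at $y=\ln(n/\Lambda)$. Hence

$$G(n,\ell)=\inf_{y>0}\Big\{n\Big(1-\frac y{e^y-1}\Big)+\frac\ell{e^y-1}\Big\},$$

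which also holds for $n=0$. An infimum of linear functions with positive coefficients has the three stated properties.

Next, $\ell=\int_\Lambda^n\frac{n-x}x\,dx$ lies between $G^2/(2n)$ and $G^2/(2(n-G))$. This gives the bounds on $G$. The bounds on $\Lambda$ follow from $\Lambda/n=\exp(\Lambda/n-1-\ell/n)$. ∎

**Lemma 10.** *Let $n\ge1$ be an integer, $0<\lambda\le n$, and $I=I(n,\lambda)$.*

*(a) For $0<\beta\le1$, $\ \Pr\big(Y_\lambda\ge\lambda+\beta(n-\lambda)\big)\le e^{-\beta^2I}$.*

*(b) $\displaystyle\frac{e^{-I}}{60(1+I)}\le\sqrt n\,f_n(\lambda)\le2e^{-I}$.*

*(c) Under full disclosure, suppose that $k_t<\varepsilon$, $n_{t-1}=n$, and $2e^{-\ell}/\sqrt n\le\delta\le\delta_t$ for some $\ell>0$ and $\delta$. Then $\lambda_t\ge\Lambda(n,\ell)$ and*

$$E[n_t\mid n_{t-1}=n]\le G(n,\ell)+\delta n.$$

*Proof.* (a) Chernoff's bound states that $\Pr(Y_\lambda\ge\lambda+y)\le e^{-I(\lambda+y,\lambda)}$ for $y\ge0$. Since $I(\lambda+y,\lambda)=\int_0^y\ln(1+u/\lambda)\,du$, concavity of the logarithm gives $I(\lambda+\beta y,\lambda)\ge\beta^2I(\lambda+y,\lambda)$.

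(b) On $(0,\lambda]$ the function $x\mapsto I(n,x)$ is nonincreasing, with second derivative at least $n/\lambda^2$. So $I(n,x)\ge I+n(\lambda-x)^2/(2\lambda^2)$. By (1) and part (a),

$$f_n(\lambda)\le\frac1\lambda\int_0^\lambda e^{-I(n,x)}dx\le\frac{2e^{-I}}{\sqrt n}.$$

For the lower bound, the second derivative of $x\mapsto E(Y_x-n)^+$ is $\Pr(Y_x=n-1)$. Taylor's formula with $x=\lambda(1-u)$ gives

$$f_n(\lambda)=n\Pr(Y_\lambda=n)\int_0^1u(1-u)^{n-1}e^{\lambda u}\,du.$$

Stirling's bound gives $\Pr(Y_\lambda=n)\ge e^{-I}/(e\sqrt n)$. Let $u_0=1/(2\sqrt{n(1+I)})$. Since $n-\lambda\le\sqrt{2nI}$, for $u\le u_0$ we have

$$(1-u)^{n-1}e^{\lambda u}\ge e^{-(n-\lambda)u-nu^2}\ge e^{-1}.$$

The integral is therefore at least $u_0^2/(2e)$. The bound follows because $8e^2<60$.

(c) By (b), $f_n(\Lambda)\le\delta\le\delta_t=f_n(\lambda_t)$, so $\lambda_t\ge\Lambda$. Expected sales are then at least $\Lambda(1-f_n(\Lambda))\ge\Lambda-\delta n$. ∎

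### 8.2 Proof of Proposition 4

Let $M_0=N$ and $M_t=\sqrt{2\ell_tM_{t-1}}$. Then $M_j$ equals the expression in part (a). Since $L/2\le2\ell_t\le2L$,

$$\max\Big\{N^{2^{-t}},\ \tfrac L2N^{(3/4)2^{-t}}\Big\}\le M_t\le2LN^{2^{-t}}. \tag{6}$$

We show by induction that

$$M_t-4L\le m_t\le M_t. \tag{7}$$

The upper bound follows directly from Lemma 9. If $M_{t-1}<8L$, then $M_t<4L$ and the lower bound is trivial. Otherwise $M_t/M_{t-1}\le1/2$, and

$$m_t\ge\sqrt{2\ell_t(M_{t-1}-4L)}-L\ge M_t\Big(1-\frac{4L}{M_{t-1}}\Big)-L\ge M_t-3L.$$

If $\tau\to-\infty$, then $N^{2^{-j}}=\exp(2^{-\tau})\to\infty$. By (6), $M_j/L\to\infty$, and (7) proves (a).

Now let $t_0=\lfloor\log_2L\rfloor-2$, so that $4\le2^{-t_0}L<8$, and let $\sigma=(j-t_0)^+$. By (6) and (7), $m_t\ge L$ for $t\le\min\{t_0,j\}$. For $t_0<t\le j$ we have $L-8\le\ell_t\le L$. For these $t$ and $0<a\le L$, Lemma 9 gives

$$\min\{m_t,a\}\ge\big(1-e^{-(L-8)/a}\big)\min\{m_{t-1},a\}.$$

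Hence

$$r_j\ge a\big(1-e^{-(L-8)/a}\big)^\sigma. \tag{8}$$

Taking $a=L$ gives $2^{-\sigma}L\le r_j\le2L\exp(2^{-\tau})$, which proves (b).

For (c), note that $\sigma=\tau+O(1)\to\infty$, and fix $\gamma\in(0,1)$. With $a=(1-\gamma)L/\ln\sigma$ we have $\sigma e^{-(L-8)/a}\to0$. So (8) gives $r_j\ge(1-o(1))a$.

Suppose, in the other direction, that $r_j\ge(1+\gamma)L/\ln\sigma$. Every $m_t$ is then at least this large. By Lemma 9, each of the last $\sigma$ steps multiplies it by at most $1-\sigma^{-1/(1+\gamma)}/e$. Since $m_{t_0}\le2e^8L$,

$$r_j\le2e^8L\exp\big(-\sigma^{\gamma/(1+\gamma)}/e\big)=o(L/\ln\sigma).$$

This contradiction proves (c). ∎

We record a consequence. In all three cases $r_j\to\infty$, so $m_t\ge1$. If $N^{2^{-t}}\ge8L$, then (6) and (7) give $m_t\ge N^{2^{-t}}/2$. Therefore

$$\frac{N^{2^{-t}}}{8L}\le m_t\le2LN^{2^{-t}},\qquad0\le t\le j. \tag{9}$$

### 8.3 Proof of Theorem 3

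In the next two lemmas $j\ge2$ and $\ln j=o(L)$. In their proofs the last $j$ periods are renumbered $1,\dots,j$, and $\gamma\in(0,1/8)$ is an arbitrary constant.

**Lemma 11.** *Under full disclosure, if $\varepsilon\ge k_{T+1-j}+r_j/(NL)$, then $En_T\le(1+o(1))r_j$.*

*Proof.* Each of the $j$ periods has $\delta_t\ge\delta\equiv r_j/(2NL)$. By (9), $\delta=N^{2^{-j}-1+o(1)}$. For $1\le n\le N$ put

$$\ell^+(n)=(1-2^{-j}+\gamma)L-\tfrac12\ln n\ \in[L/4,2L].$$

Then $2e^{-\ell^+(n)}/\sqrt n=2N^{2^{-j}-1-\gamma}\le\delta$, so Lemma 10(c) applies. Three estimates follow from (9):

- If $n\ge N^{-\gamma}m_{t-1}$, then $\ell^+(n)\le\ell_t+2\gamma L\le(1+8\gamma)\ell_t$.
- If $n<N^{-\gamma}m_{t-1}$, then $G(n,\ell^+(n))\le2\sqrt{nL}\le N^{-\gamma/3}m_t$.
- $\delta m_{t-1}/m_t=N^{2^{-j}+2^{-t}-1+o(1)}\le N^{-\gamma/3}$.

By the first two, for every $0\le n\le N$,

$$E[n_t\mid n_{t-1}=n]\le G\big(n,(1+8\gamma)\ell_t\big)+\delta n+N^{-\gamma/3}m_t.$$

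Suppose $En_{t-1}\le am_{t-1}$ with $a\ge1+8\gamma$. Jensen's inequality, Lemma 9 and the third estimate give

$$En_t\le G(am_{t-1},a\ell_t)+2aN^{-\gamma/3}m_t=a(1+2N^{-\gamma/3})m_t.$$

The stock entering these periods is at most $N=m_0$. The expected final stock is therefore at most

$$(1+8\gamma)(1+2N^{-\gamma/3})^jr_j=(1+8\gamma+o(1))r_j.$$

Let $\gamma\downarrow0$. ∎

**Lemma 12.** *Under any disclosure policy, suppose that nobody arrives before the last $j$ periods and that $\varepsilon\le r_jL/N$. Then $En_T\ge(1-o(1))r_j$.*

*Proof.* For $1\le n\le N$ put

$$\ell^-(n)=(1-2^{-j}-\gamma)L-\tfrac12\ln n\ \in[L/8,L].$$

Call period $t$ *crowded* if $n_{t-1}\ge1$ and $\lambda_t>\Lambda(n_{t-1},\ell^-(n_{t-1}))$. In a crowded period, Lemma 10(b) and the monotonicity of $f_n$ give

$$f_{n_{t-1}}(\lambda_t)\ge\frac{N^{2^{-j}-1+\gamma}}{60(1+L)}.$$

By (2) and (9), whatever the messages,

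$$E\big[f_{n_{t-1}}(\lambda_t)\mathbf 1\{\lambda_t>0\}\big]\le\varepsilon\le N^{2^{-j}-1+o(1)}.$$

Markov's inequality shows that some period is crowded with probability at most $jN^{-\gamma+o(1)}=o(1)$.

Consider an uncrowded period with $n_{t-1}\ge1$. Either $\lambda_t=0$ or $I(n_{t-1},\lambda_t)\ge L/8$. By Lemma 10(a), the conditional probability that $X_t>\lambda_t+\beta(n_{t-1}-\lambda_t)$ is at most $N^{-\beta^2/8}$. We will choose $\beta$ so that $jN^{-\beta^2/8}\to0$. Then, with probability $1-o(1)$, no period is crowded and

$$n_t\ge(1-\beta)\,G\big(n_{t-1},\ell^-(n_{t-1})\big)\qquad\text{whenever }n_{t-1}\ge1. \tag{10}$$

*Case 1: $j\le L^{1/4}$.* Take $\beta=L^{-1/3}$ and $a_t=(1-8\gamma)(1-\beta)^t$. We show that (10) implies $n_t\ge a_tm_t$ for all $t$. This holds for $t=0$. Suppose that $n=n_{t-1}\ge a_{t-1}m_{t-1}$, so that the integer $n$ is at least $1$.

If $n\le N^\gamma m_{t-1}$, then (9) gives $\ell^-(n)\ge\ell_t-2\gamma L\ge a_{t-1}\ell_t$. By Lemma 9, $G(n,\ell^-(n))\ge a_{t-1}m_t$.

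If $n>N^\gamma m_{t-1}$, then Lemma 9 and (9) give $G(n,\ell^-(n))\ge\frac12\sqrt{nL}-L\ge m_t$.

Either way, (10) completes the induction. Since $j\beta\to0$, the final stock is at least $(1-8\gamma-o(1))r_j$ with probability $1-o(1)$.

*Case 2: $j>L^{1/4}$.* Here Proposition 4(c) gives $r_j\sim L/\ln j$. Take $\beta=\gamma$ and $a=(1-3\gamma)L/\ln j$. If $n_{t-1}>a$, then (10) and Lemma 9 give

$$n_t\ge(1-\gamma)G(a,L/8)\ge(1-\gamma)(1-j^{-1/8})a.$$

So if the stock ever falls to $a$ or below, its first such value is at least $(1-\gamma-o(1))a$.

In an uncrowded period with $1\le n_{t-1}\le a$ we have $\ell^-(n_{t-1})\ge(1-2\gamma)L$. Lemma 9 then gives

$$\lambda_t\le ae^{-(1-2\gamma)L/a}\le aj^{-1-\gamma}.$$

The expected number of arrivals in all such periods together is at most $aj^{-\gamma}=o(a)$. By Markov's inequality, the final stock is at least $(1-\gamma-o(1))a$ with probability $1-o(1)$.

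In both cases, take expectations and let $\gamma\downarrow0$. ∎

*Upper bound in Theorem 3.* Let $j\ge2$ satisfy $Nk_{T+1-j}=O(\sqrt N)$, as any minimizing $j$ does. The discount $k_{T+1-j}+r_j/(NL)$ tends to zero, so it is feasible. By (4) and Lemma 11,

$$D^{\rm full}\le Nk_{T+1-j}+(1+o(1))d_j. \tag{11}$$

It remains to show that $D^{\rm full}\le(1+o(1))d_1$. Let $\varepsilon_0$ be the best one-period discount. If $T=1$ or $k_{T-1}\ge\varepsilon_0$, this discount attracts nobody early and loses $D_1$. Otherwise $Nk_{T-1}<N\varepsilon_0\le D_1$. Then (11) with $j=2$ suffices, since $d_2=o(\sqrt N)$.

*Lower bound in Theorem 3.* Take any price and policy. We may assume $D\le2d_1$. By (4), $0<\varepsilon=O(N^{-1/2})$, and so $p\to v-1$. Let $j$ be the number of periods with $k_t<\varepsilon$. Nobody arrives before the last $j$ periods. We claim that

$$D\ge(1-o(1))(Nk_{T+1-j}+d_j). \tag{12}$$

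There are three cases.

- If $j=1$, the last period certainly opens with $N$ units, so $D\ge D_1$.
- If $j\ge2$ and $\varepsilon N>r_jL$, then $d_j=o(\varepsilon N)$. Now (12) follows from $D\ge\varepsilon N$ and $\varepsilon>k_{T+1-j}$.
- If $j\ge2$ and $\varepsilon N\le r_jL$, then (12) follows from (4) and Lemma 12.

With zero penalties, $j=T$ in (12). The upper bound with $j=T$ matches it. ∎

### 8.4 Proof of Theorem 6

(a) By (4), $D\ge\varepsilon N$ and $D\ge(v-1)En_T$. So it suffices to show that $\Pr(n_T<h)\to0$ whenever $\varepsilon\le(v-1)h/N$.

Consider a period with stock $n\ge h$ and rate $\lambda>0$, and write $f=f_n(\lambda)$. The stock falls below $h$ in this period with conditional probability $q=\Pr(Y_\lambda\ge n-h+1)$. For every $i\ge0$,

$$\Pr(Y_\lambda=i)=\frac{i+1}\lambda\Pr(Y_\lambda=i+1)\le\frac{i+1}\lambda\Pr(Y_\lambda\ge i+1).$$

Applying this for $i=n-h+1,\dots,n-1$ gives

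$$q\le(1+n/\lambda)^{h-1}\Pr(Y_\lambda\ge n). \tag{13}$$

The probability that $n_T<h$ is the expected sum of $q$ over all such periods. We split the sum into three parts.

*Periods with $n\le L^2$.* Since $q\le\Pr(Y_\lambda\ge1)\le\min\{1,\lambda\}$, we have $1+n/\lambda\le(n+1)/q$. By (1), $\Pr(Y_\lambda\ge n)\le(n+1)f$. Thus (13) gives $q\le(n+1)f^{1/h}$. By (2) and Jensen's inequality, these periods contribute at most $T(L^2+1)\varepsilon^{1/h}$. This tends to zero because $\alpha<1/h$.

*Periods with $n>L^2$ and $\lambda<n/2$.* Chernoff's bound gives $q\le\Pr(Y_{n/2}\ge3n/4)\le e^{-n/24}$. These periods contribute at most $Te^{-L^2/24}\to0$.

*Periods with $n>L^2$ and $\lambda\ge n/2$.* We first check that

$$\Pr(Y_\lambda\ge n)\le\frac1N+60(1+L)\sqrt n\,f. \tag{14}$$

If $\lambda\ge n$, then $f\ge f_n(n)\ge1/(60\sqrt n)$ by Lemma 10(b), so (14) holds. If $\lambda<n$, the left side is at most $e^{-I(n,\lambda)}$. This is at most $1/N$ when $I(n,\lambda)\ge L$. Otherwise it is at most the second term, by Lemma 10(b).

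Combining (13) and (14) gives

$$q\le3^{h-1}\Big(\frac1N+60(1+L)\sqrt{2\lambda}\,f\Big).$$

Since $\lambda_t$ depends only on $H_t$, we may multiply (2) by $\sqrt{\lambda_t}$. The Cauchy–Schwarz inequality and (3) then give

$$\sum_tE\big[\sqrt{\lambda_t}\,f_{n_{t-1}}(\lambda_t)\big]\le\varepsilon\sum_tE\sqrt{\lambda_t}\le\varepsilon\sqrt{vNT}.$$

These periods contribute $O(T/N+L\sqrt{T/N})$, which tends to zero because $\alpha<1$. This proves (a).

(b) Let $h=\lfloor1/\alpha\rfloor$. The lower bound is trivial if $h=0$. Otherwise it follows from (a), applied with an exponent between $\alpha$ and $1/h$.

For the upper bound, use full disclosure and $\varepsilon=k_1+1/(NL)$. Then $\varepsilon N\to0$, and $\delta_t\ge1/(2NL)$ in every period. Put $\ell=\ln(4NL)$. If the stock is $n\ge h+1$, Lemmas 10(c) and 9 give

$$\lambda_t\ge n\rho,\qquad\rho=e^{-1-\ell/(h+1)}=N^{-1/(h+1)+o(1)}.$$

Write $X_t$ as a sum of $n-h$ independent Poisson variables, each with mean at least $\rho$. Then $(n_t-h)^+$ is at most the number of these variables that equal zero. Hence

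$$E(n_t-h)^+\le e^{-\rho}E(n_{t-1}-h)^+.$$

Since $\alpha>1/(h+1)$, we get $E(n_T-h)^+\le Ne^{-\rho T}\to0$. By (4), $D\le(v-1)h+o(1)$. ∎

### 8.5 Proof of Proposition 7

Until the good sells out, the messages never vary. So the rates $\lambda_t$ that apply until then are deterministic. Let $x_t=\lambda_1+\dots+\lambda_t$, $Q(x)=\Pr(Y_x<N)$, and $R(x)=E(Y_x-N)^+=\int_0^x(1-Q)$.

Period $t$ has $\lambda_tQ(x_{t-1})$ expected arrivals and $\int_{x_{t-1}}^{x_t}Q$ expected sales. Thus, by (2),

$$En_T=E(N-Y_{x_T})^+,\qquad F_t=\int_{x_{t-1}}^{x_t}\big(Q(x_{t-1})-Q(x)\big)dx\le\varepsilon\lambda_tQ(x_{t-1}). \tag{15}$$

We may assume $D\le D_1$. By (4), $\varepsilon=O(N^{-1/2})$ and $x_T\ge N-D_1/(v-1)$. Fix $A>1+v\varphi(z)/(v-1)$ and put $y=N-A\sqrt N$. Then $x_T>y$. Let $i$ be the first period with $x_i>y$.

The hazard rate $-Q'(x)/Q(x)=\Pr(Y_x=N-1)/\Pr(Y_x\le N-1)$ increases with $x$. By Stirling's formula it is at least $c/\sqrt N$ for $x\ge y$, where $c>0$ depends only on $A$. So for $t>i$ with $\lambda_t>0$, (15) gives

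$$\varepsilon\ge\frac1{\lambda_t}\int_0^{\lambda_t}\big(1-e^{-cu/\sqrt N}\big)du\ge\tfrac12\big(1-e^{-c\lambda_t/\sqrt N}\big).$$

Hence these rates are $O(1)$, and $x_T-x_i=O(T)=o(\sqrt N)$. It follows that $En_T\ge E(N-Y_{x_i})^+-o(\sqrt N)$.

For period $i$ itself,

$$F_i\ge\int_y^{x_i}\big(Q(y)-Q(x)\big)dx=R(x_i)-R(y)-(1-Q(y))(x_i-y).$$

The variance of $Y_y$ is at most $N$, so $1-Q(y)\le A^{-2}$ and $R(y)\le\sqrt N/A$. Also $x_i-y\le R(x_i)+A\sqrt N$, because $R(x)\ge x-N$. Therefore

$$F_i\ge(1-A^{-2})R(x_i)-2\sqrt N/A.$$

By (4) and (5), $D\ge(1-A^{-2})D_1-2\sqrt N/A-o(\sqrt N)$. Let $N\to\infty$ and then $A\to\infty$. ∎

### 8.6 Proof of Proposition 8

Choose a constant $B\ge8$ such that $B^{-2}<v-1$ and

$$\sqrt{2b\ln(2b^2+2)}+1/b\le b^{2/3}\qquad\text{for all }b\ge B.$$

Let $b_t=N^{(2/3)^t}$, and let $T$ be the first index with $b_T\le B$. Then $T\le3\ln\ln N$ for large $N$. In period $t$ use the discount $\varepsilon_t=b_{t-1}^{-2}$. These prices decrease over time, and $\delta_t=1/(b_{t-1}^2+1)$.

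Apply Lemma 10(c) with $\ell=\ln(2/\delta_t)$, followed by Lemma 9 and Jensen's inequality. By the choice of $B$, if $En_{t-1}\le b_{t-1}$ then $En_t\le b_t$. Thus $s_t\le b_{t-1}$ and $En_T\le B$. Since $b_{t-1}\ge2b_t$ for $t\le T$, the loss is

$$\sum_t\varepsilon_ts_t+(v-1)En_T\le\sum_t\frac1{b_{t-1}}+(v-1)B\le\frac2B+(v-1)B.$$

∎

## 9 Notation

| Symbol | Meaning |
|---|---|
| $N,\ T,\ L$ | Initial stock, number of periods, and $\ln N$ |
| $v,\ k_t$ | Value of the good, and penalty in period $t$ |
| $p,\ \varepsilon$ | Price, and the discount $v-1-p$ |
| $n_t,\ \lambda_t$ | Stock after period $t$, and arrival rate in period $t$ |
| $H_t$ | Messages sent up to the start of period $t$ |
| $f_n(\lambda),\ \delta_t$ | Risk of leaving empty-handed, and the risk tolerated in period $t$ |
| $s_t,\ F_t$ | Expected sales, and expected number turned away, in period $t$ |
| $D^*,\ D^{\rm full},\ D_1$ | Least loss over all policies, under full disclosure, and with one period |
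| $I,\ \Lambda,\ G$ | Poisson rate function, its inverse in $\lambda$, and $n-\Lambda$ |
| $r_j,\ d_j$ | Approximate unsold stock, and loss excluding penalties, with $j$ periods |
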